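# Where Maximum Likelihood Breaks Down for Discrete Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many samples are needed for the maximum likelihood estimator (MLE) of a pairwise Markov random field over a large alphabet to exist. For uniform samples of $p$ variables with $m$ values each, the threshold is $(1+o_m(1))\,m^2p/(4\log m)$. At this point the entropy of the data reaches half a nat per parameter. The threshold exceeds the rank bound that governs Gaussian models by a factor growing with $m$. Below it, the empirical distribution is the only distribution with the observed pairwise marginals. The threshold is located by the linearization of the closed-form backward map used in elementary estimators.

## 1 Introduction

Pairwise Markov random fields (MRFs) are a standard model for many dependent categorical variables. In applications such as protein sequence analysis [1], both the number of variables and the alphabet are large. Maximum likelihood fits such a model by applying the *backward mapping* [2], which sends marginals to parameters, to the empirical marginals.

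Yang, Lozano and Ravikumar [3] built their elementary estimators around two defects of this mapping. It is hard to compute, and it is undefined when the empirical marginals lie on the boundary of the marginal polytope. The first defect is the subject of hardness theorems [4, 5]. For the second, there are criteria and algorithms that apply to a given data set [6, 7, 8], and thresholds for several other discrete families [9]. For Gaussian models the answer is simple: the MLE exists when the sample covariance has full rank. For a discrete MRF, empty cells disappear after about $2m^2\log p$ uniform samples, and full rank requires $(m-1)p+1$, while there are about $m^2p^2/2$ parameters.

This leads to the question we study: *"At what sample size does the backward mapping of a discrete MRF become defined, and what obstructs it before then?"*

We show that for large alphabets the obstruction is entropy. Our starting point is the closed-form proxy of [3], whose linearization assigns an energy to each configuration. With few samples, the samples have higher energy than all distant configurations. We then repair the energy so that they are exactly its maximizers, which rules out an MLE. With more samples, unrelated configurations overtake them. We use those configurations to place the empirical marginals in the interior of the polytope. The two arguments meet at $m^2p/(4\log m)$.

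## 2 Background and Problem Setup

A function on $[m]^p$ is *pairwise* if it is a sum of functions of at most two variables. Let $\phi:[m]^p\to\mathbb R^D$ list an orthonormal basis of the mean-zero pairwise functions under the uniform distribution. The pairwise MRF on the complete graph is
$$\mathbb P(x;\theta)=\exp\{\langle\theta,\phi(x)\rangle-A(\theta)\},\qquad D=(m-1)p+(m-1)^2\tbinom p2 .$$
Its marginal polytope is $\mathcal M=\operatorname{conv}\{\phi(x)\}$. Given samples $x_1,\dots,x_n$, put $\widehat\phi=\frac1n\sum_t\phi(x_t)$.

The MLE exists if and only if $\widehat\phi$ is interior to $\mathcal M$, and it then matches the empirical marginals [2]. Otherwise there is a *certificate*: a nonzero $\theta$ such that every sample maximizes $\langle\theta,\phi(\cdot)\rangle$.

### 2.1 High-dimensional Setting

Write $\ell=\log m$, $d=(m-1)p$ and $\bar p=p(1-1/m)$. We call variables *sites* and their values *letters*. Let $\chi(x)\in\{0,1\}^{mp}$ have coordinates $\mathbf 1[x(i)=a]$, and put $z(x)=\chi(x)-\frac1m\mathbf 1$. The matrix $Z$ has columns $z_t=z(x_t)$. With $d_H$ the Hamming distance, the *overlap* is
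$$r(x,x')=\langle z(x),z(x')\rangle/\bar p=1-d_H(x,x')/\bar p .$$
For uniform $x'$ it has mean zero and variance $1/d$. If $\kappa_i=m\mathbf 1[x(i)=x'(i)]-1$, then
$$\langle\phi(x),\phi(x')\rangle=\sum_i\kappa_i+\sum_{i<j}\kappa_i\kappa_j=\tfrac d2\big(dr^2-1+(4-m)r\big).\tag{1}$$

We fix $\varepsilon\in(0,\frac12]$, then fix a large $m$, and let $p\to\infty$. The constants $c,C$ and those in $O(\cdot)$ are absolute. The symbols $o(\cdot)$ and $O_m(\cdot)$ refer to $p\to\infty$ and may depend on $m$, whereas $o_m(1)$ vanishes as $m\to\infty$. We write $a\lesssim b$ if $a\le C\ell^Cb$ for large $p$. The norm $|\cdot|$ is Euclidean, $\|\cdot\|_q$ is the $L^q$ norm of a random variable, and "w.h.p." means with probability $1-o(1)$.

## 3 A Threshold for the Backward Mapping

**(C-Uniform)** The samples are independent and uniform on $[m]^p$.

**Theorem 1.** *Let $n_*=m^2p/(4\log m)$. For every $\varepsilon\in(0,\frac12]$ there is $m_0$ such that, for each $m\ge m_0$, the following hold w.h.p. under* (C-Uniform).

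*(A) If $n\ge(1+\varepsilon)n_*$, the MLE exists.*

*(B) If $n\le(1-\varepsilon)n_*$, the MLE does not exist. Moreover, the empirical distribution is the only distribution on $[m]^p$ with the observed pairwise marginals.*

**Remarks.** The data have entropy $np\log m$, which is asymptotic to $D/2$ at $n=n_*$. The threshold is about $m/(4\log m)$ times the rank bound. It is also the threshold up to which random vertices of $\mathcal M$ span a proper face. Below it, publishing the two-way tables of a data set determines all its records.

Non-existence extends to sparse true models whose nonzero parameters involve only $o(p)$ sites: apply (B) to the other sites. Part (A) is proved only under (C-Uniform). Our $m_0$ is very large, and we do not determine the exact threshold for any fixed $m$.

**Comparison with related work.** Existence thresholds for logistic regression go back to Cover [10] and Candès and Sur [11]. There a certificate satisfies $n$ inequalities, whereas here each sample must beat all $m^p$ configurations. For binary data, Kueng and Tropp [12] recover about $\sqrt p$ samples from their second moments. Xie [13] shows that up to $p-1$ random samples are, up to sign, the only ground states of the projection rule. Both results use rank deficiency, which is unavailable near $n_*$.

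Our energy is the Hebbian energy of Kanter's Potts memory [14]. Capacity results for such memories concern local stability [15, 16, 17] or retrieval with errors [18, 19]. We know of no earlier determination of the threshold for exact global maxima over large alphabets. We use the truncated second moment method [20] and the compressible/incompressible decomposition [21]. The iterative repair is in the spirit of Gross's golfing scheme [22], but it has no fresh randomness between rounds.

## 4 Existence Above the Threshold

In this section $n=\lceil(1+\varepsilon)n_*\rceil$ and $\beta=1+\varepsilon/4$. First, the polytope nearly extends beyond $\widehat\phi$.

**Proposition 1.** *W.h.p., $\operatorname{dist}(\beta\widehat\phi,\mathcal M)\le m^{-1/4}\sqrt p$.*

Second, a certificate would have to point roughly along $\widehat\phi$.

**Proposition 2.** *W.h.p., every certificate satisfies $\langle\theta,\widehat\phi\rangle\gtrsim\sqrt p\,|\theta|$.*

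## 5 Breakdown Below the Threshold

The proxy of [3], which comes from [23], has edge parameters proportional to $\log\big(\widehat\mu_{ij;ab}/(\widehat\mu_{i;a}\widehat\mu_{j;b})\big)$, where $\widehat\mu$ denotes empirical marginals. Its linearization at the uniform marginals is proportional to the off-diagonal blocks of
$$J_0=\frac1{\bar p}\sum_t\big(z_tz_t^\top-\mathbb Ez_tz_t^\top\big).\tag{2}$$
The associated energy is
$$H_0(x)=z(x)^\top J_0z(x)=\bar p\sum_t\big(r(x,x_t)^2-1/d\big).$$
Put $\delta=m^{-\varepsilon^2/100}$ and $\nu=\lceil\delta^{-1/4}\rceil$. In this section $n$ is $(1-\varepsilon)n_*$ rounded up to a multiple of $\nu$.

**Proposition 3.** *W.h.p., $H_0(x_t)=\bar p+o(p)$ for all $t$, and $H_0(x)\le\bar p(1-\varepsilon\delta/4)$ whenever $\min_td_H(x,x_t)\ge\delta p$.*

The samples need not be local maxima of $H_0$, and their energies differ. Both faults can be removed exactly.

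**Proposition 4.** *W.h.p., there is a pairwise function $H$ such that:*

*(i) $H(x_1)=\dots=H(x_n)$;*

*(ii) $H(x)<H(x_t)$ whenever $0<d_H(x,x_t)\le\delta p$;*

*(iii) $H(x)-H(x_1)\le H_0(x)-\bar p+\varepsilon\delta p/8$ for all $x$.*

## Appendix

## A Proof of Theorem 1

(A) A certificate remains one when samples are removed, so take $n$ as in Section 4. A certificate $\theta$ satisfies $\max_{\mu\in\mathcal M}\langle\theta,\mu\rangle=\langle\theta,\widehat\phi\rangle$. Proposition 1 then gives $(\beta-1)\langle\theta,\widehat\phi\rangle\le m^{-1/4}\sqrt p\,|\theta|$. For large $m$ this contradicts Proposition 2.

(B) Take $n$ as in Section 5. By Propositions 3 and 4, the maximizers of $H$ are exactly the samples. A distribution with the observed marginals gives $H$ the same mean, so it is supported on the samples. The vectors $\phi(x_t)$ are linearly independent by Lemma 4(b) below, so it is the empirical distribution.

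Uniqueness passes to smaller $n$ by mixing with the remaining samples. An MLE would be a distribution of full support with the same marginals, so none exists. ∎

## B Useful Lemmas

**Lemma 1** ([24], Theorem 2). *Let $f$ be a function of independent variables, and let $f^{(j)}$ result from resampling the $j$th. Put $V_+=\sum_j\mathbb E'(f-f^{(j)})_+^2$, where $\mathbb E'$ averages over the resampling. For $q\ge2$,*
$$\|(f-\mathbb Ef)_+\|_q\le C\sqrt q\,\|V_+^{1/2}\|_q .$$

Call two data sets $\omega,\omega'$ *neighbors* if they differ in one letter of one sample.

**Lemma 2.** *Suppose $|f(\omega)-f(\omega')|\le a(\omega,\omega')+a(\omega',\omega)$ for all neighbors. Put $V=\sum_{\omega'}a(\omega,\omega')^2$ and $U=\max_{\omega'}|f(\omega)-f(\omega')|$. If $q\ge2$ is a power of two, then $\|f\|_q\le C_q(\|f\|_2+\|V^{1/2}+U\|_q)$.*

*Proof.* Apply the Efron–Stein inequality to $f^{q/2}$, and use the symmetry between $\omega$ and $\omega'$. For $q\ge4$ this gives
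$$\|f\|_q^q\le\|f\|_{q/2}^q+C_q\mathbb E\,V(|f|+U)^{q-2}.$$
Conclude by Hölder's inequality and induction. ∎

**Lemma 3.** *Let $Y_1,\dots,Y_N$ be independent, with $\|Y_t\|_{2+2/\ell}\le\sigma$ and $\|Y_t\|_q\le Rq$ for all $q\ge2$. Then $|\sum_t(Y_t-\mathbb EY_t)|\lesssim\sigma\sqrt{Nu}+Ru$ with probability at least $1-2e^{-u}$.*

*Proof.* Hölder's inequality gives $\mathbb E|Y_t|^q\le\sigma^2(C\ell Rq)^{q-2}$. Apply Bernstein's inequality. ∎

We combine this with $\|fg\|_{2+2/\ell}\le\|f\|_{2+4/\ell}\|g\|_{3\ell}$. For a fixed configuration $x$ and $g=\sum_iw_iz_t(i,x(i))$, the Hoeffding and Bernstein inequalities and interpolation give
$$\|g\|_q\le C\min\Big\{\sqrt q|w|,\ \sqrt{q/m}\,|w|+q\max_i|w_i|\Big\},\qquad\|g\|_{2+4/\ell}\le\frac{C|w|}{\sqrt m},\tag{3}$$
$$\mathbb P(|r(x,x_t)|\ge u)\le2\exp\big(-cpu^2/(m^{-1}+u)\big).\tag{4}$$

**Lemma 4.** *(a) Any fixed $N=O_m(p)$ columns of $Z$ have operator norm at most $C\sqrt{p+N/m}$ with probability $1-e^{-cp}$.*

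*(b) For $n=O_m(p)$, the matrix $K_{st}=\langle\phi(x_s),\phi(x_t)\rangle/D$ satisfies $\mathbb E\|K-I\|_{\rm op}^4=O_m(1/p)$.*

*Proof.* (a) Couple each letter with a vector $b$ of $m$ independent Bernoulli$(1/m)$ entries. If $b$ has exactly one nonzero entry, the letter is its position. Otherwise draw the letter independently. Given the letter, the projection of $b$ orthogonal to $\mathbf 1$ has mean $(1-1/m)^{m-1}$ times the corresponding block of $z$.

By Jensen's inequality, the expected norm is at most $e$ times that of a centered Bernoulli matrix. The latter is $O(\sqrt p+\sqrt{N/m})$ by [25]. Both norms concentrate by Lemma 1, since $V_+\le2$.

(b) The diagonal of $K$ equals one. In $\mathbb E\operatorname{tr}(K-I)^4$, each term with four distinct indices equals $D^{-3}$ by isotropy. Each of the other $O(n^3)$ terms is at most $\mathbb EK_{12}^4=O_m(p^{-4})$, by (1). ∎

## C Proof of Proposition 1

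Put $\gamma=d/n\le4\ell/m$, $\lambda=\beta\gamma/2$, $\tau=m^{-1/4}$ and $h(u)=2(1-\cos\tau u)/\tau^2$. Let $y_t(x)=\sqrt d\,r(x,x_t)$, and define
$$w(x)=\prod_t\big[1+\lambda\big(h(y_t(x))-\mathbb Eh(y_t(x))\big)\big].$$
The factors lie in $[\frac12,\frac32]$, and $\mathbb Ew(x)=1$. Set
$$S=n\lambda^2\le(1-\varepsilon/8)p\ell,\qquad\bar w=w\,\mathbf 1\{\log w\le(1+\varepsilon/50)S\}.$$
Averaging over uniform $x$, put $L=\mathbb E_x\bar w(x)$ and $v=\mathbb E_x\bar w(x)\phi(x)$. Then $v/L\in\mathcal M$ whenever $L>0$.

**The covariance.** For $x,x'$ of overlap $r$, we claim that
$$\operatorname{Cov}\big(h(y_t(x)),h(y_t(x'))\big)=\frac{4e^{-\tau^2}}{\tau^4}\Big(\cosh(\tau^2r)-1-\frac{\tau^4}{2d}\Big)+O_m\Big(\frac{|r|}p+p^{-3/2}\Big).\tag{5}$$
Write $y_t(x)=p^{-1/2}\sum_i\xi_i$ with standardized indicators $\xi_i$, and similarly for $x'$. The numbers $\zeta_i=\mathbb E\xi_i\xi_i'$ satisfy $\sum\zeta_i=pr$ and $\sum\zeta_i^2=p^2/d+O(p|r|)$.

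Since $\xi_i$ takes two values, $e^{s\xi_i}=a(s)(1+b(s)\xi_i)$. Here $a(s)=1+s^2/2+\cdots$ and $b(s)=s+\cdots$ are real power series. For $s=\mathrm i\tau/\sqrt p$,
$$\mathbb Ee^{\mathrm i\tau(y_t(x)\pm y_t(x'))}=a(s)^pa(\pm s)^p\prod_i\big(1+\zeta_ib(s)b(\pm s)\big).$$
Subtract $a(s)^pa(\pm s)^p$, expand, and take real parts. The corrections of order $|r|/\sqrt p$ are purely imaginary, which gives (5).

In particular, $\mathbb Ew(x)w(x')\le O_m(1)e^{2Sr^2}$. For bounded $y=\sqrt d\,r$,
$$\mathbb Ew(x)w(x')=e^{\kappa(y^2-1)/2}+o(1),\qquad\kappa=\beta^2\gamma e^{-\tau^2}.\tag{6}$$
Tilt the law of the data by $w(x)$, or by $w(x)w(x')$ with $y$ bounded. The samples stay independent, and the law of large numbers gives $\log w(x)=(1+o_m(1))S$ w.h.p. Thus $\mathbb EL\to1$, and (6) also holds for $\bar w$.

**Larger overlaps.** On $|r|\le\ell^{-2}$, the bound $O_m(1)e^{2Sr^2}(1+y^2)$ is uniformly integrable by (4). Always $r\ge-1/(m-1)$, so it remains to treat $r>\ell^{-2}$. Put $b=1/(1+r^2)$. Then
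$$\mathbb E\bar w(x)\bar w(x')\le e^{2(1-b)(1+\varepsilon/50)S}\,\mathbb E\big(w(x)w(x')\big)^b .$$
By (5) and a second-order expansion in $\lambda$, the last expectation is at most
$$\exp\big\{S\big(2b(b-1)+2b^2r^2+O(m^{-1/2})\big)\big\}.$$
The total exponent is therefore at most
$$S\Big[\Big(1+\frac\varepsilon{50}\Big)\frac{2r^2}{1+r^2}+O(m^{-1/2})\Big]\le(1-\varepsilon/12)\,rp\ell .$$
Overlap $r$ requires at least $rp$ agreements, which has probability at most $(e\ell^2/m)^{rp}$. These overlaps contribute an exponentially small amount.

**Moments.** By (1), (6) and the central limit theorem,
$$\mathbb EL^2=1+O(\kappa^2),\qquad\mathbb E|v|^2=\tfrac d2\kappa(1+O(\kappa)).$$
For a standard normal $y$ we have $\operatorname{Cov}(h(y),y^2)=2e^{-\tau^2/2}$. Under the tilt by $w(x)$, the variable $\langle\phi(x),\widehat\phi\rangle/d$ therefore equals $\lambda e^{-\tau^2/2}+o(1)$ in $L^2$. Hence $\mathbb E\langle v,\widehat\phi\rangle=d(\lambda e^{-\tau^2/2}+o(1))$. Also $\mathbb E|\widehat\phi|^2=D/n$. Together these give
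$$\mathbb E|v-\beta\widehat\phi|^2=\tfrac12\beta^2d\gamma\big[(1-e^{-\tau^2/2})^2+O(\gamma)\big]\lesssim p/m .$$
By Markov's inequality, $f=\operatorname{dist}(\beta\widehat\phi,\mathcal M)$ is at most $m^{-1/3}\sqrt p$ with probability at least $\frac12$.

Finally, $f$ is convex in $\widehat\phi$, with a subgradient $G$ of norm at most $\beta$. Resampling $x_t$ decreases it by at most $|\langle G,\phi(x_t)-\phi(x_t')\rangle|/n$. Efron–Stein and Lemma 4(b) give
$$\operatorname{Var}f\le C(D\,\mathbb E\|K\|_{\rm op}+n)/n^2=O_m(1).$$
The proposition follows. ∎

## D Proof of Proposition 2

Write the certificate as
$$\langle\theta,\phi(x)\rangle=\sum_ih(i,x(i))+\sum_{i<j}J\big((i,x(i)),(j,x(j))\big).$$
Here $J$ is symmetric with zero diagonal blocks, and all sums over the letters of a site vanish. Then $|\theta|^2=|h|^2/m+\|J\|_F^2/(2m^2)$. Let $J_{ia}$ denote a row of $J$, and put $g_{ia}(x)=h(i,a)+\langle J_{ia},z(x)\rangle$. For each sample, the letter $x_t(i)$ maximizes $g_{ia}(x_t)$.

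Fix $i$ and $a\ne b$, and put $v=v_{iab}=J_{ia}-J_{ib}$. The function $g_{ia}-g_{ib}$ is nonnegative on the class of samples with letter $a$ at site $i$, and nonpositive on the class with letter $b$. We show that w.h.p., simultaneously for all such functions:

1. $|h(i,a)-h(i,b)|\lesssim|v|/\sqrt m$;
2. at least $mp/\ell^3$ coordinates of $v$ have magnitude at least $|v|/(\ell^3\sqrt{mp})$;
3. $\frac1n\sum_t|g_{ia}(x_t)-g_{ib}(x_t)|\gtrsim|v|/\sqrt m$.

Condition on site $i$. Both classes have $(1+o(1))n/m\ge mp/(4\ell)$ members. If $v=0$ the claims are immediate. Otherwise rescale the function to $\sqrt m\langle v,z\rangle+b_0$ with $|v|=1$. By Lemma 4(a), the vectors $\sqrt m z_t$ in the two classes, with site $i$ removed, form a matrix of norm at most $C\sqrt{mp}$. The sign constraints then force $|b_0|\le C\sqrt\ell$, which is claim 1.

Call a site *light* for a vector if its block has norm at most $p^{-1/4}$. If claim 2 fails, $v$ is within $\ell^{-3}$ of the sitewise centering $v'$ of an $(mp/\ell^3)$-sparse vector. Define the *violation* of a function to be the Euclidean norm of its wrong-sign values on the two classes.

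*Suppose the light part of $v'$ has norm at least $1/\ell$.* For fixed $(v',b_0)$, the Berry–Esseen theorem shows that the function has magnitude at least $c/\ell$ with probability at least $c$. Its violation is thus at least $c\ell^{-3/2}\sqrt{mp}$, except with probability $e^{-cmp/\ell}$. An $\ell^{-3}$-net of these pairs has size $\exp(Cmp\,\ell^{-3}\log\ell)$, so the bound holds throughout the net. But the net point near $(v,b_0)$ has violation at most $C\ell^{-3}\sqrt{mp}$, a contradiction.

*Otherwise,* $v$ is within $2/\ell$ of a centered vector of norm at least $\frac12$ on at most $\sqrt p$ sites. A $(1/\ell)$-net of these vectors and offsets has size $e^{o(p)}$. Each has second moment at least $\frac14$ and fourth moment $O_m(1)$. Its violation is therefore at least $c\sqrt{mp/\ell}$, except with probability exponentially small in $p$. This contradicts the upper bound $C\sqrt{mp}/\ell$, and proves claim 2.

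For claim 3 we drop the conditioning. By claim 2, the light part of $v$ has norm at least $\ell^{-5}$. For a fixed such pair, the average magnitude over all $n$ samples is at least $c\ell^{-5}$, except with probability $e^{-cn}$. An $\ell^{-6}$-net has size $\exp(Cmp\log\ell)$, and $\sqrt m\|Z\|_{\rm op}\le C\sqrt n$. This proves claim 3. All these failure probabilities allow a union bound over $i,a,b$.

We now use the symmetry of $J$. For a coordinate $\alpha$,
$$|J_\alpha|^2=\frac1{2m}\sum_{i,a,b}v_{iab}(\alpha)^2 .$$
Let $A_\alpha$ be the sum of $|v_{iab}|^2/(2m)$ over the triples for which $\alpha$ is one of the coordinates in claim 2. Then
$$A_\alpha\le\|J\|_F^2,\qquad\sum_\alpha A_\alpha\gtrsim mp\|J\|_F^2,\qquad|J_\alpha|^2\gtrsim A_\alpha/(mp).$$
Since $\sqrt{A_\alpha}\ge A_\alpha/\|J\|_F$, we obtain $\sum_\alpha|J_\alpha|\gtrsim\sqrt{mp}\,\|J\|_F$.

Because $\sum_ag_{ia}=0$, we have $\max_ag_{ia}\ge\frac1{4m^2}\sum_{a,b}|g_{ia}-g_{ib}|$. Claims 3 and 1 now give
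$$\frac1n\sum_{t,i}\max_ag_{ia}(x_t)\gtrsim m^{-3/2}\sum_\alpha|J_\alpha|\gtrsim\sqrt p\,\|J\|_F/m\gtrsim\sqrt p\,|\theta| .$$
The left side equals $2\langle\theta,\widehat\phi\rangle-\langle h,\frac1n\sum_tz_t\rangle$. The last term is $o(\sqrt p)|\theta|$ w.h.p., since $\mathbb E|\frac1n\sum_tz_t|^2\le1$. ∎

## E Proof of Proposition 3

By Bernstein's inequality, w.h.p. $H_0(x_t)=\bar p+o(p)$ for all $t$, and distinct samples have overlap $o(1)$. In particular, they agree on at most $2p/m$ sites.

Take $x$ at distance at least $\delta p$ from every sample, and write $r_t=r(x,x_t)$. Say $x_1$ is the nearest sample, and put $r=r_1$ and $k=d_H(x,x_1)=(1-r)\bar p$. Let $T=\{1\}\cup\{t:r_t>\ell^{-2}\}$. Inclusion–exclusion for the agreement sets gives $|T|\le3\ell^2$.

Among the $k$ sites where $x$ differs from $x_1$, let $wk$ be the number where it agrees with another sample in $T$. Then $\sum_{t\in T\setminus\{1\}}r_t\le w(1-r)+O(\ell^4/m)$. Each of these overlaps is at most $\min(r,1-r)+O(1/m)$, and $\min(r,1-r)\le(1+r)/3$. Hence
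$$\sum_{t\in T}r_t^2\le r^2+\tfrac w3(1-r^2)+O(\ell^4/m).\tag{7}$$

Fix $T$, its distinguished index, $k$ and $w$. There are polynomially many choices. Given the samples in $T$, the number of candidates for $x$ is at most
$$\tbinom pk(3\ell^2)^km^{(1-w)k}\le\exp\big\{k\ell\big(1-w+\varepsilon^2/100+o_m(1)\big)\big\}.\tag{8}$$
For one candidate and $t\notin T$, the variables
$$Y_t=r_t^2\mathbf 1\{r_t\le\ell^{-2}\}-r^2\,r(x_1,x_t)^2$$
are independent. Their mean is at most $(1-r^2)/d$, and their variance is $(2(1-r^4)+o(1))/d^2$. For $0\le\lambda\le4p\ell$, (4) gives $\mathbb Ee^{2\lambda(Y_t)_+}\le C$, and (3) gives $\|Y_t\|_6\le C/d$. Taylor's theorem yields
$$\log\mathbb Ee^{\lambda(Y_t-\mathbb EY_t)}\le(\lambda/d)^2\big(1-r^4+O(\ell/m)\big).$$

Put $u=(1-r^2)(1-w/2-\varepsilon/3)$. The optimal Chernoff parameter for a deviation of size $u$ lies in the allowed range. Moreover,
$$\frac{(1-r^2)^2}{1-r^4}\ge(1-r)(1-O(1/m)),\qquad\Big(1-\frac w2-\frac\varepsilon3\Big)^2\ge(1-w)(1-\varepsilon)+\frac{\varepsilon^2}{36}.$$
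Since $d^2/(4n)=(1+o_m(1))p\ell/(1-\varepsilon)$,
$$\mathbb P\Big(\sum_{t\notin T}(Y_t-\mathbb EY_t)\ge u\Big)\le\exp\big\{-k\ell\big(1-w+\varepsilon^2/36-o_m(1)\big)\big\}.$$
This beats (8), so w.h.p. no candidate has such a deviation. By the first paragraph, $\sum_{t\notin T}(r(x_1,x_t)^2-1/d)=o(1)$. With (7), we conclude that
$$H_0(x)/\bar p\le1-\tfrac\varepsilon3(1-r^2)+O(\ell^4/m)\le1-\varepsilon\delta/4.\qquad∎$$

## F Proof of Proposition 4

For a symmetric matrix $J$ and $\Delta=z(x)-z_t$,
$$z(x)^\top Jz(x)-z_t^\top Jz_t=2\langle\Delta,Jz_t\rangle+\Delta^\top J\Delta.\tag{9}$$
We arrange that the *field* $Jz_t$ favors the letter $x_t(i)$ at every site. A first correction makes failures rarer than any power of $m$. An iteration then removes them all, and a last step equalizes the energies.

### F.1 The first correction

Split the samples into $\nu$ equal groups. For a group $g$, let $J^g$ be the sum (2) over the samples outside $g$. Let $\mathbb E_g$ average over the samples in $g$. For $t\in g$ put $F_t=J^gz_t$.

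Choose smooth functions whose first two derivatives are bounded by absolute constants. The nondecreasing function $\operatorname{cl}:\mathbb R\to[-\ell,\ell]$ is the identity on $[-\ell/2,\ell/2]$, and
$$(u-0.76)_+\le\psi_+(u)\le(u-0.75)_+,\qquad(-u-0.11)_+\le\psi_-(u)\le(-u-0.10)_+ .$$
Define, coordinatewise,
$$B_t=-\psi_+(\operatorname{cl}F_t)+\chi(x_t)\psi_-(\operatorname{cl}F_t),\qquad T_t=z_t+\operatorname{cl}F_t+B_t .$$
The matrix $T$ with columns $T_t$ is our target for the fields. By construction,
$$T_t(i,x_t(i))-T_t(i,a)\ge0.13\qquad\text{for all }a\ne x_t(i).\tag{10}$$
For $t\in g$ put $\tilde B_t=B_t-\mathbb E_gB_t$ and $Q_t=\tilde B_tz_t^\top+z_t\tilde B_t^\top$. Define
$$J_1=\frac1{\bar p}\sum_g\sum_{t\in g}(Q_t-\mathbb E_gQ_t),\qquad N_1=(J_0+J_1)Z-T .$$

**Lemma 5.** *(a) W.h.p., $|z(x)^\top J_1z(x)|\le\varepsilon\delta p/20$ for all $x$.*

*(b) W.h.p., $|\Delta^\top(J_0+J_1)\Delta|\le k/100$ whenever $\Delta=z(x)-z(x')$ and $k=d_H(x,x')\le\delta p$.*

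*(c) Each entry of $N_1$ exceeds $0.001$ in magnitude with probability at most $e^{-\ell^2/2}$.*

*Proof.* **Properties of $J^g$.** Let $J^g[x,x']$ be the $p\times p$ submatrix on rows $(i,x(i))$ and columns $(j,x'(j))$. W.h.p., for all $g,x,x'$ and rows $\alpha$,
$$\|J^g[x,x']\|_{\rm op}\lesssim1,\qquad\max_{\alpha'}|J^g_{\alpha\alpha'}|=o(1),\qquad\frac{|J_\alpha^g|^2}m\le\frac{1-\varepsilon+o(1)}{4\ell}.\tag{11}$$
The second bound is Hoeffding's inequality. For the third, condition on the site of $\alpha$. The other blocks of the row are then independent, so Bernstein's inequality applies to their squared norms. The mean of $|J^g_\alpha|^2$ is at most $(1+o(1))n/(mp)$.

For the first bound, split each unit test vector into entries of magnitude at most $p^{-1/4}$ and a remainder on at most $\sqrt p$ sites. If one of the two test vectors is of the first kind, (3) lets us use Lemma 3 with $\sigma\lesssim1/m$ and $R\le C$. Taking $u=Cp\ell$ covers all $x,x'$ and nets of test vectors. If both are of the second kind, use $\sigma,R\le C$ and $u=p^{2/3}$.

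Now condition on the samples outside $g$, assuming (11). Bernstein's inequality gives $\mathbb P(\pm F_t(i,a)\ge u\mid x_t(i))\le m^{-2u^2}$ for each fixed $u>0$. Put $\eta=m^{-0.01}$.

**Linear forms in $B_t$.** Let $\xi$ be the indicator of coordinates $\alpha_i=(i,a_i)$ at $k$ distinct sites. We claim that
$$\|\langle\xi,\tilde B_t\rangle\|_q\lesssim\min\big\{\sqrt{qk},\ \sqrt{q\eta k/m}+q\big\}.\tag{12}$$
Take smooth cutoffs with values in $[0,1]$: $\omega_+$ rises from 0 to 1 on $[0.73,0.74]$, and $\omega_-$ falls from 1 to 0 on $[-0.09,-0.08]$. Put
$$Y_i=\omega_+(F_t(\alpha_i))+\big(m^{-1/2}+\mathbf 1[x_t(i)=a_i]\big)\omega_-(F_t(\alpha_i)).$$
The tail bound gives $\mathbb E|Y|^2\le\eta k/m$.

Resampling site $j$ of $x_t$ from an independent configuration $x'$ changes $F_t(\alpha_i)$ by an amount $D_{ij}=o(1)$. By (11), the matrix $(D_{ij})$ has operator norm $\lesssim1$. So does $(D_{ij}^2)$, by the Schur test. The change in $\langle\xi,B_t\rangle$ is
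$$\sum_ib_iD_{ij}+O\Big(\sum_iY_iD_{ij}^2\Big)+O(\ell)\big(\mathbf 1[x_t(j)=a_j]+\mathbf 1[x'(j)=a_j]\big)\omega_-(F_t(\alpha_j)),$$
where $b_i=O(Y_i)$ does not depend on $j$, and the last term occurs only at the $k$ chosen sites. The squares of these changes, summed over $j$ and averaged over $x'$, total $\lesssim|Y|^2$.

The same expansion, applied to $\langle w,Y\rangle$ for unit vectors $w$, shows that $|Y|$ has $V_+\lesssim1$. Lemma 1 gives $\||Y|\|_q\lesssim\sqrt{\eta k/m}+\sqrt q$, and also $|Y|\le3\sqrt k$. A second use of Lemma 1 proves (12).

Each coordinate of $B_t$ is bounded by $\ell$ and is nonzero with probability at most $\eta/m$. Applying the bound on $|Y|$ to the $m$ constant configurations shows that
$$\sum_\alpha|B_t(\alpha)|\lesssim\eta p\tag{13}$$
except with probability exponentially small in $p$. Also, (12) holds for $\xi=z(x)$ with $k=p$, because $z(x)$ is $\chi(x)$ minus an average of indicators of constant configurations.

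In each of the remaining arguments we apply Lemma 3 within a group and then sum over groups.

**(a)** Restrict $\langle z(x),\tilde B_t\rangle$ to the event (13), which changes all means negligibly. It is then $\lesssim\eta p$ in magnitude, so by (12) its $L^q$ norm is $\lesssim\sqrt{q\eta p}$. Its product with $\langle z(x),z_t\rangle$ has $\sigma\lesssim\sqrt\eta\,p/m$ and $R\lesssim\sqrt\eta\,p$. Taking $u=2p\ell$ covers all $x$, and gives $|z(x)^\top J_1z(x)|\lesssim\nu\sqrt\eta\,p$. This suffices, since $\delta\ge m^{-0.0025}$.

**(b)** The vector $\Delta$ is a difference of two indicators on $k$ sites. By (3) and (12), the relevant products have $\sigma\lesssim k/m+1$ and $R\lesssim k$. Taking $u=4k\log(emp/k)$ covers all choices. The resulting bound is $\lesssim\nu\sqrt\delta\,k+o(k)$, which suffices.

**(c)** Fix the entry $(\alpha,t)$, condition also on $x_t$, and take $u=\ell^2$. The contributions are as follows.

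- In $J_0z_t$, sample $t$ contributes $z_t+o(1)$, and the other groups contribute $F_t$.
- The rest of the group of $t$ has $\sigma\lesssim\sqrt p/m$ and $R\lesssim\sqrt p$, so it contributes $\lesssim\nu^{-1/2}$.
- In $J_1z_t$, sample $t$ contributes $B_t$ up to an error $\lesssim\eta$, by (13).
- The other terms of $J_1z_t$ have $\sigma\lesssim\sqrt{\eta p}/m$ and $R\lesssim\sqrt p$, so they contribute $\lesssim\nu\sqrt\eta$.

Finally, $\operatorname{cl}F_t(\alpha)=F_t(\alpha)$ except with probability $2e^{-\ell^3/2}+o(1)$. The total failure probability is at most $C\nu e^{-\ell^2}+o(1)$. ∎

### F.2 Removing the remaining failures

From here on we can afford to lose powers of $m$. Let $\partial_eF$ be the change in a function $F$ of the data under a single-letter replacement $e$. For matrix-valued $F$ with at most $m^2p$ rows and columns, define the random variable
$$\operatorname{Lip}F=\sup_{\|G\|_F=1}\Big(\sum_e\langle G,\partial_eF\rangle^2\Big)^{1/2}.$$
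Then $\|\partial_eF\|_F\le\operatorname{Lip}F$, and each entry $f$ of $F$ has $\sum_e(\partial_ef)^2\le(\operatorname{Lip}F)^2$.

For $M\ge m$, call a random variable $\Lambda$ *$M$-bounded* if $\|\Lambda\|_{sm^2p}\le M^s$ for all $s\ge1$. The sum or product of two such variables is $M^C$-bounded. Call $F$ *$M$-tame* if $\operatorname{Lip}F+\|F\|_{\rm op}/\sqrt p$ is $M$-bounded.

**Lemma 6.** *(a) If $\operatorname{Lip}F$ is $M$-bounded, then $F-\mathbb EF$ is $M^C$-tame.*

*(b) If $F,F'$ are $M$-tame, then $F+F'$, $FF'/\sqrt p$, and the transposes, submatrices and conditional expectations $\mathbb E_g$ of $F$ are $M^C$-tame.*

*(c) If the first two derivatives of $\psi$ are bounded by $CM$, then its entrywise application satisfies $\operatorname{Lip}\psi(F,F')\le CM(1+\operatorname{Lip}F+\operatorname{Lip}F')^2$.*

*Proof.* For (a), apply Lemma 1 to $\pm u^\top Fv$, with $u,v$ in $\frac14$-nets of the unit spheres.

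In (b), conditional expectations are handled by Jensen's inequality. For products, write $\partial_e(FF')=(\partial_eF)F'+F\partial_eF'+\partial_eF\,\partial_eF'$. The first two terms are controlled by operator norms. The last satisfies
$$\sum_e\langle G,\partial_eF\,\partial_eF'\rangle^2\le(\operatorname{Lip}F')^2\sum_e\|(\partial_eF)^\top G\|_F^2\le m^2p\,(\operatorname{Lip}F\operatorname{Lip}F')^2\|G\|_F^2 .$$

For (c), use Taylor's theorem. The array of squared increments, indexed by $e$ and by entries, has row and column sums at most $(\operatorname{Lip}F)^2+(\operatorname{Lip}F')^2$. The Schur test bounds the remainder. ∎

Since $\operatorname{Lip}Z\le2\sqrt m$, Lemma 6 shows that $Z$ and $\sqrt p(J_0+J_1)$ are $m^C$-tame, and that $\operatorname{Lip}N_1$ is $m^C$-bounded.

All these matrices are *equivariant* under permutations of sites, of the letters at each site, and of the samples preserving the partition into groups. In particular, the entries of an equivariant $mp\times n$ matrix are identically distributed.

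**Lemma 7.** *There is an absolute constant $C_1\ge2$ such that the following holds for every sufficiently large constant $A$ and all large $m$. Let $M\ge m$, $M^A\le p^3$ and $\tau\le1$. Let $N$ be an equivariant $mp\times n$ matrix such that $\operatorname{Lip}N$ is $M$-bounded and $\mathbb P(|N_{\alpha t}|>\tau)\le M^{-A}$.*

*Then there is a symmetric equivariant $J'$ such that, with $N'=N+J'Z$,*
$$J'\preceq I/M,\qquad\mathbb E|z_t^\top J'z_t|\le p/M,\qquad\mathbb P(|N'_{\alpha t}|>\tau+3/M)\le M^{-AC_1}.$$
*Moreover, $\sqrt pJ'$ is $M^{C_1}$-tame and $\operatorname{Lip}N'$ is $M^{C_1}$-bounded.*

*Proof.* Choose $\psi$ vanishing on $[-\tau-1/M,\tau+1/M]$, with $|u-\psi(u)|\le\tau+2/M$, $|\psi'|\le1$ and $|\psi''|\le CM$. Within this proof, put
$$B=\psi(N)-\mathbb E\psi(N),\qquad J=-(BZ^\top+ZB^\top)/\bar p,\qquad J'=J-MJ^2 .$$
Then $J'\preceq I/(4M)$. Lemma 6 gives the last sentence of the statement, with $C_1$ independent of $A$. Also
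$$N'=\big(N-\psi(N)\big)+\mathbb E\psi(N)+W,\qquad W=(JZ+B)-MJ^2Z .$$

Call a random variable *small* if its $L^q$ norm is at most $C_qM^{C-A/12}$ for every fixed $q$, with $C$ independent of $A$ and $q$. Note that $p^{-1/4}$ is small. We will show that $W_{\alpha t}$ is small.

**Rows and columns.** Let $Y$ be a smooth entrywise cutoff of $N$ with values in $[0,1]$, equal to 0 where $|N|\le\tau$ and to 1 where $|N|\ge\tau+1/M$. Lemma 1 and the assumed tail give $\|N_{\alpha t}\|_4\le CM$. Hence the entries of $Y$ and $\psi(N)$ have $L^2$ norm at most $M^{C-A/6}$.

The norm of a row or column of any $F$ has $V_+\le(\operatorname{Lip}F)^2$. By Lemma 1, each row and column norm of $Y$ and $B$ is therefore at most
$$C_qM^{C-A/6}\sqrt p\quad\text{in }L^q.\tag{14}$$
The matrices $BZ^\top/\sqrt p$, $B^\top Z/\sqrt p$, $\sqrt pJ$, $JZ$ and $J^2Z$ have Frobenius norm at most $\|B\|_F$ times an $M^C$-bounded variable. By equivariance and Lemma 1, they also satisfy (14). For large $A$ this gives $\mathbb E|z_t^\top J'z_t|\le p/M$. It also gives the required $L^2$ bounds on the entries of $JZ+B$ and $J^2Z$. It remains to bound $V$ and $U$ in Lemma 2.

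**The linear term.** We have $(JZ+B)_{\alpha t}=-\langle G,B\rangle$, where
$$\bar p\,G_{\alpha's}=\mathbf 1[\alpha'=\alpha,\ s\ne t]\langle z_s,z_t\rangle+z_s(\alpha)z_t(\alpha').$$
Put $\bar G=|G|+C/p$, entrywise, so that $\bar G$ also dominates $|G|$ at every neighbor. Off row $\alpha$ we have $\bar G\le C/p$. On that row, $\|\sum_s\bar G_{\alpha s}^4\|_q\le C_qm^2/p$. Thus $\max\bar G$ is small. By Cauchy–Schwarz and (14), so is $\|\bar G\circ Y\|_F$, where $\circ$ is the entrywise product.

For neighbors $\omega,\omega'$, we have entrywise
$$|\partial_e\psi(N)-\psi'(N)\partial_eN|\le CM(\partial_eN)^2\big(Y(\omega)+Y(\omega')\big).$$
So Lemma 2 applies to $\langle G,B\rangle$ with
$$a(\omega,\omega')=|\langle G\circ\psi'(N),\partial_eN\rangle|+CM\langle\bar G\circ Y,(\partial_eN)^{\circ2}\rangle+|\langle\partial_eG,B\rangle|,$$
where $G,\bar G,N,Y,B$ are evaluated at $\omega$.

Since $|\psi'(N)|\le Y$, the Schur test shows that the first two terms contribute at most $CM(1+\operatorname{Lip}N)^2\|\bar G\circ Y\|_F$ to $V^{1/2}$. For the third, hold $B$ fixed and differentiate the quadratic function $\langle G,B\rangle$ of $Z$. Its contribution is at most
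$$\frac{C\sqrt m}{p}\Big((\|Z\|_{\rm op}+\sqrt p)|B_{\alpha\cdot}|+|BZ_{\alpha\cdot}^\top|+|B^\top z_t|+\|B\|_{\rm op}\Big).$$
The last summand covers the second-order change, which occurs only at the site of $\alpha$ in sample $t$. By (14) and tameness, $V^{1/2}$ is small.

Finally, $\|\partial_eG\|_F\le Cm/\sqrt p$, so
$$U\le V^{1/2}+CM(\max\bar G)(\operatorname{Lip}N)^2+Cm\operatorname{Lip}B/\sqrt p$$
is small too.

**The quadratic term.** We have $(J^2Z)_{\alpha t}=\langle J_\alpha,Jz_t\rangle$. Use Lemma 2 with
$$a=|\langle\partial_eJ_\alpha,Jz_t\rangle|+|\langle J_\alpha,\partial_e(Jz_t)\rangle| .$$
Then $V^{1/2}\le\operatorname{Lip}(J)|Jz_t|+|J_\alpha|\operatorname{Lip}(JZ)$, and $U\le V^{1/2}+\operatorname{Lip}(J)\operatorname{Lip}(JZ)$. Both are small, by (14) and the tameness of $\sqrt pJ$.

Thus $W_{\alpha t}$ is small. For large $A$, fix a power of two $q\ge2AC_1$ and take $m\ge C_q$. Then $\|W_{\alpha t}\|_q\le M^{-2}$ and $|\mathbb E\psi(N_{\alpha t})|\le1/(2M)$. Markov's inequality finishes the proof. ∎

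Start from $N_1$, with $\tau_1=0.001$ and $M_1=m^C$. Lemma 5(c) supplies the hypothesis of Lemma 7, because $e^{-\ell^2/2}\le M_1^{-A}$ for large $m$. Iterate with $M_{j+1}=M_j^{C_1}$, and stop when $M_j^A>p^3$. Let $J$ be the sum of $J_0+J_1$ and all the corrections.

A union bound over the $O_m(p^2)$ entries gives, w.h.p.,
$$\max_{\alpha,t}|(JZ-T)_{\alpha t}|\le0.002,\qquad J-J_0-J_1\preceq(2/m)I.\tag{15}$$
The matrix $\sqrt pJ$ is $p^{C/A}$-tame.

### F.3 Equalizing the energies

By equivariance, $h_*=\mathbb Ez_t^\top Jz_t$ does not depend on $t$. Put $E_t=z_t^\top Jz_t-h_*$. For large $A$, Lemma 6 applied to $Z^\top JZ/\sqrt p$ shows that $\operatorname{Lip}E/\sqrt p$ is $p^{0.01}$-bounded. By Lemma 1, $\max_t|E_t|\le p^{0.52}$, both w.h.p. and in every fixed $L^q$.

Proposition 3 and Lemma 5(a) control $z_t^\top(J_0+J_1)z_t$ w.h.p. The later corrections have expected absolute energy at most $2p/m$. Markov's inequality and the concentration of $E_t$ therefore give
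$$h_*\ge\bar p-\varepsilon\delta p/16.\tag{16}$$

By Lemma 4(b), $\|K-I\|_{\rm op}\le p^{-1/5}$ w.h.p. Put $b=K^{-1}E$, and define
$$Q(x)=\frac1D\sum_sb_s\langle\phi(x_s),\phi(x)\rangle,\qquad H(x)=z(x)^\top Jz(x)-Q(x).$$
Then $H(x_t)=h_*$ for all $t$, which is (i). We claim that w.h.p., uniformly in $x$ and $t$,
$$|Q(x)-Q(x_t)|\le o(1)\,d_H(x,x_t).\tag{17}$$

We have $|b-E|=O_m(p^{0.82})$ and $\sum_sr(x,x_s)^2\le\|Z\|_{\rm op}^2/\bar p=O_m(1)$. By (1) and Cauchy–Schwarz, changing one letter of $x$ changes the part of $Q$ with coefficients $b-E$ by $O_m(p^{-0.18})$. In the part with coefficients $E$, the term linear in $r$ changes by $O_m(p^{-0.48})$.

What remains is a bounded multiple of $z(x)^\top J''z(x)$, where
$$J''=Z\operatorname{diag}(E)Z^\top/\bar p^2,\qquad\|J''\|_{\rm op}=O_m(p^{-0.48}).$$
By (9), it suffices to show that all entries of $J''Z$ are $o(1)$. Such an entry is $\langle G,E\rangle$ with $G_s=z_s(\alpha)\langle z_s,z_t\rangle/\bar p^2$. By equivariance its $L^2$ norm is $O_m(p^{-0.48})$.

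Use Lemma 2 with $a=|\langle G,\partial_eE\rangle|+|\langle\partial_eG,E\rangle|$. In every fixed $L^q$, both $|G|$ and $\max_e|\partial_eG|$ are $O_m(1/p)$. Differentiating with $E$ held fixed gives
$$\Big(\sum_e\langle\partial_eG,E\rangle^2\Big)^{1/2}\le O_m(p^{-3/2})\,(\|Z\|_{\rm op}+\sqrt p)\max_s|E_s| .$$
Hence $V^{1/2}$ and $U$ are $O_m(p^{-0.48})$ in $L^q$. Lemma 2 with $q=16$ and a union bound prove (17).

For $0<k=d_H(x,x_t)\le\delta p$, combine (9), (10), (15), (17) and Lemma 5(b):
$$H(x)-H(x_t)\le\big(-0.25+0.01+4/m+o(1)\big)k<0 .$$
This is (ii). Finally, $Q(x_t)=E_t$ and (17) give $\max_x|Q(x)|=o(p)$. Lemma 5(a), (15) and (16) then yield
$$H(x)-h_*\le H_0(x)-\bar p+\varepsilon\delta p\big(\tfrac1{20}+\tfrac1{16}\big)+2p/m+o(p),$$
which proves (iii) for large $m$. ∎
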